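# Tight Exponents for Exact Linear Prediction Profile Models Without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction profile model tracks a few chosen predictions about a partially observable system, treating each distinct vector of predictions (a profile) as a symbol. The models of Talvitie and Singh feed the symbols they output back into their own state update. We ask how large an exact linear model of these symbols must be when that feedback is removed. For fixed $n\ge3$, over POMDPs with $n$ hidden states, at most $k$ profiles, and any finite number of actions, we show that the worst-case dimension is $k^{n/2+o(1)}$ as $k$ grows. More generally, for $1\le j\le n-2$, the tests that check the profile at $j$ time steps have worst-case rank $k^{jn/(j+1)+o(1)}$. The lower bounds come from explicit POMDPs with two observations and one test of interest. The upper bounds hold even when there are infinitely many belief states. They rest on a new incidence theorem that counts the ways in which a ratio of linear forms can split a non-degenerate point set into $k$ level sets.

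## 1. Introduction

An agent often needs only a few predictions about its environment. Talvitie and Singh (2011) proposed modeling the evolution of these predictions directly. When the vector of predictions takes finitely many values, called *prediction profiles*, those values can be treated as the observations of a new dynamical system, to which standard model-learning methods apply.

How large must such a model be? Talvitie and Singh bound the linear dimension of the new system above by the number of belief states, which can be infinite even with two profiles. Their lower bound is logarithmic in the number of profiles. They also point out an unusual feature of their models (their Section 4.3). Profiles are not observed at run time, so a model updates its state using the profile that it has just predicted.

This feedback supplies no information, because the profile is a function of the history. It does have a cost. A linear model that conditions on its own outputs must represent whole sequences of profiles, while the agent only asks for one profile at a time.

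In this paper we determine the worst-case size of an exact linear model without feedback, up to a factor $k^{o(1)}$. For a fixed number $n\ge3$ of hidden states and a growing number $k$ of profiles, with no limit on the number of actions, the answer is $k^{n/2+o(1)}$. This is the first level of a hierarchy. Representing the profiles at $j$ time steps jointly requires dimension $k^{jn/(j+1)+o(1)}$ in the worst case, for each $j\le n-2$.

### 1.1 An Example

A conveyor belt holds $\ell\ge2$ items, each sound or faulty. At every step a random new item is placed on the belt in full view. The oldest item drops off and passes a sensor, which reports its condition correctly with probability $2/3$. The agent wants the probability that the next report will be "faulty." There are two profiles, $1/3$ and $2/3$.

The next $\ell-1$ profiles spell out the conditions of the $\ell-1$ newest items. Each possibility is singled out by one sequence of profiles, so the prediction profile system has linear dimension $2^{\ell-1}$. On the other hand, the $\ell$ conditions and a constant can be stored in a vector of length $\ell+1$. Each observation updates this vector linearly, and the indicator of the current profile is a linear function of it. Our question is how small such a vector can be kept in general.

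### 1.2 Systems, Predictions, and Profiles

A system has finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. A *word*, or *test*, is a finite sequence of action-observation pairs. We write $p(w\mid h)$ for the probability of seeing the observations of $w$ when its actions are taken after $h$. A *history* is a word, possibly empty, that has positive probability from the start.

The *linear dimension* of the system is the rank of its system dynamics matrix, whose entries are $p(w\mid h)$ (Singh, James, & Rudary, 2004). If the rank is at most $n$, there are vectors $x_h\in\mathbb R^n$ and linear forms $\mu_w$ with

$$p(w\mid h)=\mu_w(x_h).\tag{1}$$

A POMDP with $n$ hidden states has linear dimension at most $n$. As in Talvitie and Singh (2011), its emissions may depend on the old state, the action, and the new state.

Fix a finite set $\mathcal T^I$ of tests of interest. The *profile* at $h$ is $\phi(h)=(p(t\mid h))_{t\in\mathcal T^I}$. The *prediction profile system* takes action-observation pairs as inputs and emits the resulting profiles.

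**Assumption 1.** *The function $\phi$ takes at most $k$ values, where $k\ge2$.*

Some words may be impossible after some histories. We account for this with one further parameter.

**Definition 2.** The *support* of a history $h$ is $\{w:p(w\mid h)>0\}$. We write $s$ for the number of distinct supports.

If every observation is always possible, then $s=1$. A POMDP with $n$ hidden states has $s<2^n$, since the support of $h$ is determined by the set of states with positive belief.

## 2. Models Without Feedback

We consider models that read only actions and observations, and that report the profile as a symbol.

**Definition 3.** A *feedback-free model* of dimension $D$ consists of a row vector $v\in\mathbb R^D$, a $D\times D$ matrix $M_{ao}$ for each action-observation pair, and a column vector $c_\rho$ for each profile. For every word $w$, with $M_w$ the corresponding product of matrices, we require

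$$vM_wc_\rho=\begin{cases}1&\text{if $w$ is a history and }\phi(w)=\rho,\\0&\text{otherwise.}\end{cases}$$

Every function of the profile is then a linear function of the model's state. This includes the binned features that Talvitie and Singh supply to their policy gradient learner.

**Definition 4.** A *$j$-checkpoint test* consists of profiles $\rho_1,\dots,\rho_j$ and words $w_1,\dots,w_j$, each a prefix of the next. Empty and repeated words are allowed. Its value at a history $h$ is 1 if every $hw_l$ is a history with profile $\rho_l$, and is 0 otherwise. We write $D_j$ for the rank of the matrix of these values, with one row per history and one column per test.

Clearly $D_1\le D_2\le\cdots$. The next fact is the classical realization theorem for weighted automata (Carlyle & Paz, 1971; Fliess, 1974), stated in our notation.

**Proposition 5.** *The least dimension of a feedback-free model is $D_1$.*

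*Proof.* A model factors the entry at $h$ and $(w,\rho)$ as $(vM_h)(M_wc_\rho)$, so its dimension is at least $D_1$.

Conversely, regard the row of $h$ as a function $g_h(w,\rho)$. The linear map taking $g$ to $(w,\rho)\mapsto g(aow,\rho)$ sends $g_h$ to $g_{hao}$, or to zero if $hao$ is impossible. It therefore preserves the row space. Use these maps as the $M_{ao}$, the row of the empty history as $v$, and evaluation at the empty word and $\rho$ as $c_\rho$. □

## 3. Complexity of Checkpoint Tests

Our main result determines the worst-case exponent of $D_j$.

**Theorem 6.** *Fix $n\ge3$.*

*(a) For every $\varepsilon>0$ there is $C=C(n,\varepsilon)$ such that every system with linear dimension at most $n$, at most $s$ supports, and at most $k$ profiles satisfies*

$$D_j\le C\,s\,k^{\frac{jn}{j+1}+\varepsilon}\qquad\text{for all }j\ge1.$$

*(b) There is $c=c(n)>0$ such that, for all $k\ge2$ and $1\le j\le n-2$, some POMDP with $n$ hidden states and at most $k$ profiles satisfies*

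$$D_j\ge c\,k^{\frac{jn}{j+1}}.$$

*This POMDP has $O_n(k^{j+1})$ actions, a single one-step test of interest, and two observations, each of which always has probability at least $1/3$.*

Taking $j=1$ and using Proposition 5 gives the following.

**Corollary 7.** *Fix $n\ge3$. Over POMDPs with $n$ hidden states, at most $k$ profiles, and arbitrary finite action and observation sets, the worst-case dimension of the smallest feedback-free model is $k^{n/2+o(1)}$ as $k\to\infty$.*

The theorem also describes the system dynamics matrix of the prediction profile system. Suppose every observation is always possible. A test of that system of length at most $j$ is a $j$-checkpoint test, so part (a) limits the rank that short tests can reveal. Conversely, a checkpoint test with nonempty words is a sum of columns of that matrix, and the proof of (b) uses only nonempty words. For $n\ge4$, taking $j=n-2$ thus gives prediction profile systems of linear dimension $\Omega_n(k^{n-1-1/(n-1)})$ that have feedback-free models of dimension at most $k^{n/2+o(1)}$.

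### 3.1 The Lower Bound

The construction stores integers in the belief state and lets the agent combine them linearly.

**Proposition 8.** *Let $r,j,H,U$ be positive integers, and put $q=H^j$. There is a POMDP with $r+j+1$ hidden states, $qU^j+rq+2$ actions, and at most*

$$k_0=U+r(q-1)(H-1)$$

*profiles, for which $D_j\ge U^jq^r$. Its observations and test of interest are as in Theorem 6(b).*

*Proof.* The hidden states are $r$ *registers*, $j$ *totals*, and an *idle* state, where the system starts. Put $\delta=2^{-r-2}/(jUqH)$. Every reachable belief will be described by $x\in\{0,\dots,q-1\}^r$ and $u\in\mathbb Z_{\ge0}^j$. Register $i$ has probability $2^{-i-1}x_i/q$, total $l$ has probability $\delta u_l$, and the idle state has the rest. There are four kinds of action.

- **load$(a,d)$**, for $0\le a<q$ and $d\in\{0,\dots,U-1\}^j$. A hidden fair coin is tossed. On heads, register $i<r$ moves to register $i+1$, and every other state moves to idle. On tails, the next state is register 1 with probability $a/(2q)$, total $l$ with probability $2\delta d_l$, and idle otherwise. This sets $x\leftarrow(a,x_1,\dots,x_{r-1})$ and $u\leftarrow d$.
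- **spend$(i,b)$**, for $1\le i\le r$ and $b\in\{0,\dots,H-1\}^j$. Register $i$ moves to total $l$ with probability $2^{i+1}q\delta b_l$, and to idle otherwise. Other states stay put. This sets $u\leftarrow u+x_ib$ and then $x_i\leftarrow0$.
- **rotate** permutes the totals cyclically, setting $u\leftarrow(u_2,\dots,u_j,u_1)$.
- **probe** emits 1 with probability $2/3$ from total 1, and with probability $1/3$ from any other state. Otherwise it emits 0. The next state is idle, so $x$ and $u$ become zero.

The choice of $\delta$ makes all of these valid distributions. The first three kinds of action emit an independent fair bit.

The test of interest is "probe, observe 1," whose prediction is $(1+\delta u_1)/3$. Every action preserves the inequalities

$$u_l+(H-1)\sum_i x_i\le k_0-1\qquad(1\le l\le j).$$

Hence there are at most $k_0$ profiles.

With $r$ loads we can reach any $(x,u)$ in $\{0,\dots,q-1\}^r\times\{0,\dots,U-1\}^j$. We show that the corresponding rows are independent. Choose $b^1,\dots,b^r\in\{0,\dots,H-1\}^j$. Let $w_1$ perform spend$(1,b^1),\dots,$ spend$(r,b^r)$, and let $w_{l+1}$ extend $w_l$ by one rotation. All observations in these words are 0. The profiles at the $j$ checkpoints encode exactly the vector $u+\sum_i x_ib^i$.

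Suppose coefficients $\lambda_{x,u}$ give a linear dependence among the rows. For each choice of the $b^i$, they sum to zero over each level set of $u+\sum_i x_ib^i$. Introduce variables $z_1,\dots,z_j$ and write $z^b=\prod_lz_l^{b_l}$. Then

$$\sum_x\Big(\sum_u\lambda_{x,u}z^u\Big)\prod_{i=1}^r\big(z^{b^i}\big)^{x_i}=0\qquad\text{for all }b^1,\dots,b^r.$$

View this as a linear system over $\mathbb R(z_1,\dots,z_j)$ whose unknowns are the inner sums. Its matrix is the $r$th Kronecker power of the $q\times q$ Vandermonde matrix on the distinct nodes $z^b$, so it is invertible. Every inner sum is therefore the zero polynomial, and every $\lambda_{x,u}$ is zero. □

*Proof of Theorem 6(b).* Take

$$r=n-1-j,\qquad U=\lceil k/2\rceil,\qquad H=\max\big\{1,\big\lfloor(k/(2r))^{1/(j+1)}\big\rfloor\big\}.$$

Then $k_0\le k$ and $q\le k$. Since $H\ge\frac12(k/(2r))^{1/(j+1)}$, we have

$$U^jH^{jr}\ge c\,k^{j+jr/(j+1)}=c\,k^{jn/(j+1)}.\qquad\square$$

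### 3.2 Counting Partitions of a Point Set

By Bayes' rule, a future prediction is a ratio of two linear functions of the present state. Assumption 1 forces all of these ratios to take few values. We now study that situation geometrically.

**Definition 9.** Let $X\subset\mathbb R^n$ be finite and nonempty. A *$k$-ratio* on $X$ is a function $\alpha/\beta$ that takes at most $k$ values on $X$, where $\alpha,\beta$ are linear forms and $\beta>0$ on $X$. Its nonempty level sets in $X$ are its *fibers*. The set $X$ is *$k$-separated* if every two distinct points are distinguished by some $k$-ratio.

Subspaces and hyperplanes always pass through the origin.

**Lemma 10.** *Let $X\subset\mathbb R^n$ be $k$-separated.*

1. *Some set of at most $n^2$ of the $k$-ratios distinguishes all pairs of points.*
2. *A one-dimensional subspace contains at most one point of $X$. If every $d$-dimensional subspace contains at most $t$ points, where $1\le d<n$, then every $(d+1)$-dimensional subspace contains at most $kt$. In particular, $|X|\le k^{n-1}$.*
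3. *If two different fibers of a $k$-ratio span hyperplanes, then those hyperplanes determine its partition of $X$ into fibers.*

*Proof.* A ratio agrees at $x$ and $x'$ exactly when the bilinear form $\alpha(x)\beta(x')-\alpha(x')\beta(x)$ vanishes. Choosing a basis from among these forms proves (1).

Ratios agree on proportional vectors. If a subspace $V$ contains two points of $X$, some $k$-ratio is nonconstant on $X\cap V$. Then $X\cap V$ is covered by at most $k$ proper subspaces $V\cap\ker(\alpha-\theta\beta)$. This proves (2).

For (3), the forms defining the two hyperplanes span the same space as $\alpha$ and $\beta$. Two points share a fiber exactly when a nonzero form in this space vanishes on both. □

The elementary count $k^{n-1}$ is the reason that the range $j\le n-2$ is the interesting one: this is where $jn/(j+1)<n-1$. To beat the count, we show that a set with many points has few $k$-ratios.

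**Theorem 11.** *For $n\ge3$ and $\varepsilon>0$ there is $C=C(n,\varepsilon)$ with the following property. Let $X\subset\mathbb R^n$ be a $k$-separated set of $N$ points, and suppose that no subspace of dimension $n-2$ contains more than $N/k^{1+\varepsilon}$ of them. Then the nonconstant $k$-ratios induce at most*

$$C\,k^{n-1+\varepsilon}/N$$

*different partitions of $X$.*

*Proof.* See Appendix A. □

### 3.3 The Upper Bound

Consider the indicator functions of the sets $F_1\cap\dots\cap F_j$, where each $F_l$ is a fiber of a $k$-ratio on $X$. Let $\Delta_j(n,k)$ be the supremum of the dimension of their span, over all finite $X\subset\mathbb R^n$. The next bound needs no non-degeneracy assumption.

**Proposition 12.** *For all $n,j\ge1$ and $\varepsilon>0$, we have $\Delta_j(n,k)\le C(n,\varepsilon)\,k^{jn/(j+1)+\varepsilon}$.*

*Proof.* Suppose the indicators span a space of dimension $N\ge2$. By passing to $N$ suitable points, we may assume that $|X|=N$ and that the indicators span all functions on $X$. Then $X$ is $k$-separated. Moreover, each $d$-dimensional subspace $V$ contains at most $\Delta_j(d,k)$ points, because the restricted indicators span all functions on $X\cap V$.

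We use induction on $n$. For $n\le2$, Lemma 10 gives $N\le k^{n-1}\le k^{jn/(j+1)}$. Let $n\ge3$.

First suppose that some $(n-2)$-dimensional subspace contains more than $N/k^{1+\varepsilon/2}$ points. Apply the induction hypothesis with $\varepsilon/2$. Since $1\le2j/(j+1)$, we get

$$N\le k^{1+\varepsilon/2}\Delta_j(n-2,k)\le Ck^{1+\frac{j(n-2)}{j+1}+\varepsilon}\le Ck^{\frac{jn}{j+1}+\varepsilon}.$$

Otherwise, Theorem 11 shows that the nonconstant $k$-ratios have at most $Ck^{n+\varepsilon/2}/N$ distinct fibers in total. Constant ratios add nothing to the span, since the indicator of $X$ is the sum of the indicators of the fibers of any nonconstant ratio. Hence

$$N\le\big(Ck^{n+\varepsilon/2}/N\big)^j.$$

Solving for $N$ gives the claim, with a constant independent of $j$. □

*Proof of Theorem 6(a).* Choose a vector $\xi$ for which the numbers $\xi\cdot\rho$ are distinct over the profiles $\rho$. Take any finite set of histories with a common support, and let $X$ consist of their vectors $x_h$ from Equation 1. For a word $w$ in that support, $\mu_w>0$ on $X$ and

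$$\xi\cdot\phi(hw)=\frac{\sum_{t\in\mathcal T^I}\xi_t\,\mu_{wt}(x_h)}{\mu_w(x_h)}.$$

The right side is a $k$-ratio on $X$. On these histories, every $j$-checkpoint test is therefore either zero or the indicator of an intersection of $j$ fibers. Their rows have rank at most $\Delta_j(n,k)$.

This holds for every finite set of histories with the given support, so it holds for all of them together. Summing over supports gives $D_j\le s\,\Delta_j(n,k)$. □

## 4. Related Work

The closest work is Section 5 of Talvitie and Singh (2011). Its upper bounds count predictive states or beliefs, and it does not distinguish tests by the number of profiles they check. We know of no earlier determination of the exponents in Theorem 6.

Feedback-free models are weighted automata. These can be learned from membership and equivalence queries with a number of queries polynomial in the dimension, the alphabet size, and the counterexample length (Beimel et al., 2000). Restivo and Reutenauer (1984) proved that a language is regular if both it and its complement are supports of rational series over a field. When every observation is always possible, their theorem implies that finite linear dimension and finitely many profiles make $D_j$ finite. Our contribution is the rate of growth.

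For $n=3$, Theorem 11 concerns lines in the plane. There, the bound $O(k^2/N)$ for parallel projections is a standard consequence of the theorem of Szemerédi and Trotter (1983). Bright (2026) proves higher-dimensional estimates for orthogonal projections whose kernels are spanned by members of a non-concentrated set of directions. Kupavskii and Weltge (2022) prove a related product bound for two values: spanning sets $A,B\subset\mathbb R^d$ with all scalar products in $\{0,1\}$ satisfy $|A||B|\le(d+1)2^d$. These results concern linear maps, whereas Bayesian conditioning gives each word its own denominator.

The nearest general incidence bound is due to Elekes and Tóth (2005), as strengthened by Lund (2017). In our notation, it bounds the number of non-degenerate hyperplanes containing $N/k$ points by $O(k^n/N+k^{n-2})$. The second term exceeds our target $k^{n/2}$ once $n>4$. That bound also does not count small fibers, which contribute to rank. Theorem 11 uses the fact that fibers come in partitions to remove the second term and to count fibers of all sizes.

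Several ingredients are borrowed. The unequal side lengths in Proposition 8 follow the grid example of Elekes (2001), and generating polynomials are a standard way to study line sums (Hajdu & Tijdeman, 2001). The induction in Proposition 12 resembles that of Solymosi and Vu (2008). The appendix adapts random sampling and hierarchical cuttings (Haussler & Welzl, 1987; Chazelle, 1993), together with the counting of spanning tuples used for rich hyperplanes. It also uses Kraft's inequality and the familiar ball-growing argument.

## 5. Conclusions and Future Directions

For a fixed number $n\ge3$ of hidden states, an exact linear model that reports one of $k$ profiles without feedback needs dimension $k^{n/2+o(1)}$ in the worst case. Each further checkpoint, up to $n-2$ of them, strictly increases the exponent.

The results have three main limitations. First, the constants depend on $n$, so they do not settle the case of few profiles and many hidden states. In particular, we do not know whether $D_1$ can be exponential in $n$ when $k=2$ and $s=1$. Second, the lower bound uses a number of actions that grows with $k$. Third, it concerns exact linear models of profiles treated as symbols. Its profiles are numerically close together, and it does not rule out small approximate models or models with a nonlinear readout. We also leave open whether the factor $k^\varepsilon$ can be removed.

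## Appendix A. Proof of Theorem 11

By Lemma 10, $N\le k^{n-1}$. We may therefore assume that $k$ is sufficiently large in terms of $n$ and $\varepsilon$. We write $f\lesssim g$ if $f\le C(\log k)^Cg$ for some $C=C(n,\varepsilon)$.

Let $Y$ contain one nonconstant $k$-ratio for each partition being counted. The hypotheses force $N\ge2$, so $Y$ is nonempty. We replace the values of each ratio by their ranks $1,2,\dots$ in increasing order. Each set $\{x\in X:y(x)\le\theta\}$ still has the form $X\cap\{\lambda\le0\}$ for a linear form $\lambda$.

Call a fiber of a member of $Y$ *large* if it has at least $N/(4k)$ points. For large $k$, the hypothesis and Lemma 10 give two facts.

- **(F1)** A subspace of dimension at most $n-2$ contains at most half of any large fiber $F$. Thus $F$ spans a hyperplane, and this hyperplane meets $X$ exactly in $F$.
- **(F2)** Every fiber of a member of $Y$ has at most $N/k^\varepsilon$ points.

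Fix the constants

$$m=\lceil10n^2/\varepsilon\rceil,\qquad\eta=2^{-nm},\qquad\gamma=\eta/(48m).$$

Let $R$ be the least odd integer that is at least $k^{1/m}$, so $k\le R^m\le3^mk$.

We first arrange $X$ in a tree of cells. We then use the tree to show that there are few typical fibers. Finally, we show that many of the fibers of each partition nearly identify it.

### A.1 A Tree of Cells

**Lemma 13.** *There are successively finer partitions $\mathcal Q_0=\{X\},\mathcal Q_1,\dots,\mathcal Q_m$ of $X$, a number $B$ with $R\le B\lesssim R$, and, for each $Q\in\mathcal Q_i$ and $y\in Y$, an interval $I_i(Q,y)$ of $R^{m-i}$ integers, with the following properties. Here $Q_i(x)$ denotes the cell of $\mathcal Q_i$ containing $x$.*

1. *The cells of $\mathcal Q_m$ are single points.*
2. *If $i<m$ and a subset of a cell of $\mathcal Q_i$ spans a space of dimension $e+1$, then it meets at most $B^e$ cells of $\mathcal Q_{i+1}$.*
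3. *Call $x$ "stray for $y$" if $y(x)\notin I_i(Q_i(x),y)$ for some $i$. Each $x$ is stray for at most $m\gamma|Y|$ members of $Y$.*

*Proof.* Start with $I_0(X,y)=\{1,\dots,R^m\}$. We divide a cell $Q\in\mathcal Q_i$ using two kinds of threshold conditions. Its children are the classes of points that agree on all of them.

For the first kind, take the at most $n^2$ ratios $g$ from Lemma 10(1). Inductively, $\lceil g/R^{m-i}\rceil$ is constant on $Q$. Using $R-1$ thresholds for each $g$, we make $\lceil g/R^{m-i-1}\rceil$ constant on each child. This ensures (1).

For the second kind, draw $T=\lceil4R\gamma^{-1}\ln N\rceil$ independent conditions $y(x)\le\theta$, with $y$ uniform in $Y$ and $\theta$ uniform in $I_i(Q,y)$. If one draw separates a given pair of points with probability at least $\gamma/(2R)$, then all $T$ draws fail to do so with probability at most $N^{-2}$. We can thus fix draws that separate every such pair in $Q$.

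Let $\bar y(x)$ be the element of $I_i(Q,y)$ nearest to $y(x)$. One draw separates $x$ and $x'$ with probability at least $\mathbb E_y|\bar y(x)-\bar y(x')|/R^{m-i}$. So any two points in the same child satisfy

$$\mathbb E_y|\bar y(x)-\bar y(x')|\le\tfrac12\gamma R^{m-i-1}.$$

Choose a point $x'$ in each child $Q'$. Center $I_{i+1}(Q',y)$ at $\bar y(x')$, which is possible because $R$ is odd. If $x\in Q'$ and $y(x)$ lies in $I_i(Q,y)$ but not in $I_{i+1}(Q',y)$, then $|\bar y(x)-\bar y(x')|>R^{m-i-1}/2$. By Markov's inequality, this happens for at most $\gamma|Y|$ choices of $y$. Summing over levels proves (3).

The children of $Q$ are determined by the signs of at most $T'=T+n^2R$ linear forms. On a space of dimension $e+1\ge2$, these forms have $O_n((T')^e)$ sign vectors, by the standard count of faces in a central hyperplane arrangement. A space of dimension 1 contains at most one point of $X$. Thus (2) holds with $B=O_n(T')\lesssim R$. □

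### A.2 There Are Few Typical Fibers

**Lemma 14.** *There is a family $\mathcal G$ of large fibers, regarded as distinct subsets of $X$, with*

$$\sum_{F\in\mathcal G}|F|\lesssim k^{n-1+n/m},$$

*such that for at least half of the $y\in Y$, the fibers of $y$ in $\mathcal G$ cover at least $N/2$ points.*

*Proof.* Consider the following experiment. Choose $x_0$ uniformly from $X$. Then, independently $n-2$ times, choose a uniform level $i\in\{0,\dots,m-1\}$ and a uniform point of $Q_i(x_0)$. Let $P(F)$ be the probability that the span of the $n-1$ chosen points meets $X$ exactly in $F$. Since $\sum_FP(F)\le1$, it suffices to find a family $\mathcal G$ with the covering property whose members satisfy

$$P(F)\gtrsim|F|\,k^{-(n-1+n/m)}.\tag{2}$$

*Pruning a fiber.* Call a nonempty set $A\subseteq X$ *robust* if every proper subspace of its span contains at most half of $A$. Every nonempty $A$ has a robust subset of size at least $2^{-n}|A|$. To find one, repeatedly pass to a proper subspace containing more than half of the remaining points.

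Fix a large fiber $F$, which is robust by (F1). Assign the set $A_X=F$ to the root of the tree. If $A_Q$ has been assigned and a child $Q'$ meets it, assign to $Q'$ a robust subset $A_{Q'}$ of $A_Q\cap Q'$ containing at least a $2^{-n}$ fraction of its points. Cells at different levels count as different nodes. Call the points remaining at level $m$ *survivors*. There are at least $\eta|F|$ of them.

For a survivor $x$, let $e_i(x)+1$ be the dimension of the span of $A_{Q_i(x)}$. Then $n-2=e_0\ge e_1\ge\dots\ge e_m=0$. Put $E(x)=e_0+\dots+e_{m-1}$.

Walk down from the root, at each cell $Q$ choosing uniformly among the children that meet $A_Q$. By Lemma 13(2), the walk ends at the survivor $x$ with probability at least $B^{-E(x)}$. These probabilities sum to one. Hence all but at most $\eta|F|/4$ survivors satisfy

$$B^{E(x)}\ge\eta|F|/4.\tag{3}$$

*Choosing the family.* Call a survivor $x$ *thin* if

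$$|A_{Q_i(x)}|<\gamma R^{i-m}|Q_i(x)|\qquad\text{for some }i<m.$$

By Lemma 13(3), at least half of the $y\in Y$ have at most $2m\gamma N$ stray points. Fix such a $y$ and prune each of its large fibers.

For a cell $Q\in\mathcal Q_i$, at most $R^{m-i}$ fibers of $y$ have their value in $I_i(Q,y)$. So at most $\gamma|Q|$ non-stray survivors are thin on account of $Q$. Summing over cells and levels, and adding the stray points, we see that the large fibers of $y$ have at most $3m\gamma N=\eta N/16$ thin survivors in total.

The large fibers $F$ with more than $\eta|F|/4$ thin survivors therefore cover at most $N/4$ points. The fibers that are not large also cover at most $N/4$ points. Put all remaining fibers into $\mathcal G$, and do this for every such $y$. The covering property follows. Each $F\in\mathcal G$ has at least $\eta|F|/2$ survivors that satisfy (3) and are not thin.

*Sampling a fiber.* Condition on $x_0$ being one of these survivors. Consider the levels in the order $i=m-1,\dots,0$. At level $i$, we ask that each of the next $e_i-e_{i+1}$ draws select level $i$ and land in $A_{Q_i(x_0)}$, outside the span of the earlier points. If they do, the points chosen so far have the same span as $A_{Q_i(x_0)}$.

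Since $A_{Q_i(x_0)}$ is robust and $x_0$ is not thin, each draw succeeds with conditional probability at least $\gamma R^{i-m}/(2m)$. Also,

$$\sum_{i=0}^{m-1}(m-i)(e_i-e_{i+1})=(m+1)(n-2)-E(x_0).$$

The chosen points thus have the same span as $F$ with probability at least

$$\Big(\frac\gamma{2m}\Big)^{n-2}R^{E(x_0)-(m+1)(n-2)}\gtrsim|F|\,k^{-(n-2)(1+1/m)}.$$

Here we used (3), $B\lesssim R$, and $E(x_0)\le nm$. The probability that $x_0$ is a suitable survivor is at least $\eta|F|/(2N)\ge\eta/(8k)$. Multiplying the two bounds gives (2). □

### A.3 Recovering a Partition from a Fiber

Lemma 14 does not yet bound $|Y|$, because many partitions might share their typical fibers. The next lemma limits this sharing.

**Lemma 15.** *Each large fiber $F$ can be assigned a list $Y_F\subseteq Y$, depending only on the set $F$, with $|Y_F|\lesssim k^{4n^2/m}$ and the following property. Let $y\in Y$, and let $\mathcal F$ be a family of large fibers of $y$ covering at least $N/2$ points. Then*

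$$\sum_{F\in\mathcal F:\ y\in Y_F}|F|\gtrsim N.$$

*Proof.* A *cut* is a set $X\cap\{\lambda\le0\}$, where $\ker\lambda$ is a hyperplane spanned by points of $X$. Each such hyperplane bounds two cuts, so there are at most $2N^{n-1}\le k^{n^2}$ cuts. Let $\operatorname{Ball}(Z,r)$ be the set of cuts whose symmetric difference with $Z$ has at most $r$ points. Put

$$L=\lfloor\log_2N\rfloor+1,\qquad M=132L,\qquad K=k^{4n^2/m}.$$

*The lists.* Given $F$, let $a$ be the power of two with $a\le|F|<2a$. Make the following uniform random choices.

1. Choose one of the two cuts $Z$ bounded by the span of $F$.
2. Choose $l\in\{0,\dots,m-1\}$, and put $w=M^l$.
3. Choose $Z'\in\operatorname{Ball}(Z,17Lwa)$.
4. Choose $n-1$ independent points of $Z'\setminus Z$, or stop if this set is empty.

Say that the experiment *finds* $y$ if $F$ is a fiber of $y$ and the chosen points span the same hyperplane as a different large fiber of $y$. By Lemma 10(3), each outcome finds at most one member of $Y$. Let $Y_F$ consist of those found with probability at least

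$$p_0=\frac1{2mK(68LM^m)^{n-1}}.$$

Then $|Y_F|\le1/p_0\lesssim K$.

*Choosing a scale.* Now fix $y$ and $\mathcal F$. For some power of two $a$, the members of $\mathcal F$ with sizes in $[a,2a)$ cover at least $N/(2L)$ points. List them as $F_1,\dots,F_t$ in increasing order of their $y$-values. By (F2), and because $k$ is large,

$$t\ge\frac N{4La}\ge\frac{k^\varepsilon}{4L}\ge4M^m.\tag{4}$$

The sets $Z_i=\{x:y(x)\le y(F_i)\}$ are nested cuts, and $Z_i$ is bounded by the span of $F_i$.

Put $r_l=M^la/4$. Say that $i$ is *smooth at $l$* if

$$|\operatorname{Ball}(Z_i,r_{l+1})|\le K\,|\operatorname{Ball}(Z_i,r_l)|.$$

Ball sizes are nondecreasing in the radius and lie between 1 and $k^{n^2}=K^{m/4}$. Each $i$ therefore fails to be smooth for at most $m/4$ values of $l\in\{0,\dots,m-1\}$. Fix an $l$ at which at most $t/4$ indices fail, and let $w=M^l$. By (4), $w\le t/4$.

Each point lies in at most $w$ of the sets $Z_{i+w}\setminus Z_i$. So at most $N/(16La)\le t/4$ of these sets have more than $16Lwa$ points. It follows that at least $t/4$ indices $i\le t-w$ satisfy both

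$$i+w\text{ is smooth at }l,\qquad|Z_{i+w}\setminus Z_i|\le16Lwa.\tag{5}$$

Their fibers $F_i$ cover at least $ta/4\ge N/(16L)$ points. It remains to show that $y\in Y_{F_i}$ whenever (5) holds.

*Finding a second fiber.* Since $r_l=wa/4$ and $r_{l+1}=33Lwa$, the triangle inequality gives

$$\operatorname{Ball}(Z_{i+w},r_l)\subseteq\operatorname{Ball}(Z_i,17Lwa)\subseteq\operatorname{Ball}(Z_{i+w},r_{l+1}).$$

With probability at least $1/(2mK)$, the experiment for $F_i$ therefore chooses $Z=Z_i$, this value of $l$, and a cut $Z'$ within distance $wa/4$ of $Z_{i+w}$.

Condition on such choices. The $w$ fibers $F_{i+1},\dots,F_{i+w}$ are disjoint subsets of $Z_{i+w}\setminus Z_i$. One of them, say $F'$, has at most $a/4$ points outside $Z'$. By (F1), any subspace of dimension at most $n-2$ misses at least $|F'|/2-a/4\ge a/4$ points of $F'\cap(Z'\setminus Z)$.

Since $|Z'\setminus Z|\le17Lwa$, each of the $n-1$ final draws lands in $F'$ and enlarges the current span with conditional probability at least $1/(68Lw)$. If all of them do, they span the hyperplane of $F'$. The experiment thus finds $y$ with probability at least $p_0$. □

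### A.4 Completing the Proof

For each $y$ provided by Lemma 14, apply Lemma 15 to the fibers of $y$ that lie in $\mathcal G$. Summing over these $y$ gives

$$|Y|\,N\lesssim\sum_{F\in\mathcal G}|F|\,|Y_F|\lesssim k^{\,n-1+(n+4n^2)/m}\le k^{\,n-1+\varepsilon/2}.$$

The logarithmic factors are at most a constant times $k^{\varepsilon/2}$. Hence $|Y|\le Ck^{n-1+\varepsilon}/N$. □
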